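# Minimizing strictly convex quadratic functions with separable spherical constraints at a uniform doubly exponential rate

Claude

*Autonomous unpublished manuscript*

Active set methods of Polyak's type solve bound constrained quadratic programs in finitely many steps. For constraints given by discs, Kučera proved convergence, and the global estimates obtained later for such methods are linear. We give an active set algorithm that minimizes a strictly convex quadratic function of $n$ variables over a product of $m$ Euclidean balls. Given bounds on the spectrum of the Hessian with ratio $\kappa$, its error after $k\ge1$ iterations is at most $\kappa\,5^{-2^{k/m-9}}$ times the initial error. This holds for every starting point, linear term and choice of radii, without strict complementarity. In exact real arithmetic with square roots, relative accuracy $\varepsilon\le 1/10$ costs $O(n^3\ln\ln(1/\varepsilon)+mn^2\min\{\sqrt\kappa,n^2\}\ln(2m\kappa))$ operations. On an example with one disc, no iteration built from these operations and finitely many rational constants converges faster than doubly exponentially in the number of operations.

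*Keywords:* Quadratic function; Separable spherical constraints; Active set; Semismooth Newton method; Global rate of convergence; Arithmetic complexity

*Mathematics Subject Classification:* 65K05, 90C20, 90C25, 90C60

## 1. Introduction

The subject of this article is the problem

$$\min_{x\in\Omega}f(x),\tag{1}$$

with $f(x)=\frac12x^\top Ax-x^\top b$ and $\Omega=\{x\in\mathbb R^n:\|\boldsymbol x_i\|\le g_i,\ i=1,\dots,m\}$. The matrix $A$ is symmetric positive definite, $n\ge2$, the radii $g_i$ are positive, and $x$ is partitioned into blocks $\boldsymbol x_i\in\mathbb R^{n_i}$. We assume that an interval $[\mu,L]\subset(0,\infty)$ containing the spectrum of $A$ is given, and we put $\kappa=L/\mu$.

The case $n_i=2$ describes 3D contact with isotropic friction and was studied by Kučera [1]. His algorithm follows that of Polyak [2], which is finite for simple bounds. Finite termination is lost on curved boundaries, and the main theorem [1, Theorem 4.1] replaces it by convergence with no rate. We ask how close to finite termination one can get.

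Three groups of results bear on this question. The first consists of global linear estimates. Kučera [3] and Dostál and Kozubek [4] proved such estimates, in terms of the extreme eigenvalues, for modified active set algorithms. Accelerated gradient methods need $O(\sqrt\kappa\ln(1/\varepsilon))$ steps for accuracy $\varepsilon$; see Upadhyaya et al. [5] for a method that is exactly optimal on smooth strongly convex composite problems. The bounds for interior point methods [6] are also proportional to $\ln(1/\varepsilon)$.

The second group concerns semismooth Newton methods [7], which were applied to friction in [8,9]. They converge superlinearly near the solution. The neighbourhood in which this happens can be arbitrarily small even for fixed $A$ and $\Omega$ (Example 6.1), and the global rate proved in [9] is linear.

The third group gives operation counts proportional to $\ln\ln(1/\varepsilon)$. Ye [10] obtained one for a single ball. Renegar [11] obtained one for general semialgebraic problems, but with a factor exponential in the number of variables.

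We construct an algorithm whose feasible iterates satisfy, for every starting point $\hat x$,

$$\|x^k-\bar x\|\le\kappa\,5^{-2^{k/m-9}}\|\hat x-\bar x\|,\qquad k\ge1,\tag{2}$$

where $\bar x$ solves (1). It reduces the error by a factor $\varepsilon\le1/10$ in

$$O\big(n^3\ln\ln(1/\varepsilon)+mn^2\min\{\sqrt\kappa,n^2\}\ln(2m\kappa)\big)\tag{3}$$

operations. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. Neither estimate involves $b$, the radii or a measure of non-degeneracy. To our knowledge, (3) is the first bound for (1) that is polynomial in $n$, $\ln\kappa$ and $\ln\ln(1/\varepsilon)$. Like finite termination, these results concern exact arithmetic, and their advantage over linear estimates appears at high accuracy.

Several ingredients are known. We measure errors by the Peaceman–Rachford contraction [12,13], and we safeguard Newton steps by a convergent iteration, as is done for instance in [14]. Identifying constraints from an error bound follows [15], and updating a Newton matrix only in its outdated parts goes back to Karmarkar [16]. Our counting argument is inspired by the work of Tardos [17], Granot and Skorin-Kapov [18] and Vavasis and Ye [19] on polyhedral problems, where complexity independent of the right-hand side is obtained by counting combinatorial events. What we add is an estimate showing that a ball can obstruct a Newton step only near two error scales, together with a schedule of linearizations based on it.

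Section 2 introduces a computable error bound, and section 3 estimates the error of the linearized projection. Section 4 contains the algorithm and the proof of (2). In section 5, we prove (3) and show that the algorithm of [1] can serve as the safeguard. Section 6 gives two examples, the second of which yields a lower bound.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal N=\{1,\dots,m\}$ and $r(x)=Ax-b$. Bold letters denote blocks. Dividing $f$ by $\sqrt{\mu L}$ does not change $\bar x$, so we assume throughout sections 2–5 that

$$\kappa^{-1/2}I\preceq A\preceq\kappa^{1/2}I.\tag{4}$$

The projection $P$ onto $\Omega$ acts blockwise, through the projections $P_i$ onto the balls. We use the standard facts that $P$ and $2P-I$ are non-expansive and that $(z-P(z))^\top(x-P(z))\le0$ for $x\in\Omega$. The optimality conditions for (1) are

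$$\bar x=P(\bar z),\qquad\text{where }\bar z=\bar x-r(\bar x).\tag{5}$$

The *margin* of the $i$th constraint is

$$\rho_i=\big|\,\|\bar{\boldsymbol z}_i\|-g_i\big|.$$

It vanishes exactly when this constraint is active with a zero multiplier. The margins are used only in the analysis.

For $x\in\Omega$ and $r=r(x)$, the turned gradient $\nu(x)$ of [1] has the blocks

$$\boldsymbol\nu_i=\boldsymbol r_i\quad\text{if }\|\boldsymbol x_i\|<g_i,\qquad \boldsymbol\nu_i=\boldsymbol r_i+\frac{\|\boldsymbol r_i\|}{g_i}\boldsymbol x_i\quad\text{if }\|\boldsymbol x_i\|=g_i.$$

Its norm is the stopping criterion used there.

The Peaceman–Rachford mapping is

$$T(z)=C(2P(z)-z)+c,\qquad C=(I+A)^{-1}(I-A),\quad c=2(I+A)^{-1}b.\tag{6}$$

By (4), $\|C\|\le q:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so $T$ is a contraction with constant $q$. Multiplying out gives

$$z-T(z)=2(I+A)^{-1}\big(z-P(z)+r(P(z))\big).\tag{7}$$

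Hence $\bar z$ is the fixed point of $T$. Our computable error bound is

$$\tau(z)=\frac{\|z-T(z)\|}{1-q}.$$

**LEMMA 2.1** *Let $z,w\in\mathbb R^n$ and $x=P(z)$. Then*

*(i) $\|x-\bar x\|\le\|z-\bar z\|\le\tau(z)\le\sqrt\kappa\,\|z-\bar z\|$;*

*(ii) $f(x)-f(\bar x)\le\tau(z)^2$ and $\|\nu(x)\|\le2\tau(z)$;*

*(iii) $\tau(w-r(w))\le\kappa\|w-\bar x\|$.*

*Proof* The contraction property gives

$$(1-q)\|z-\bar z\|\le\|z-T(z)\|\le(1+q)\|z-\bar z\|.$$

Since $(1+q)/(1-q)=\sqrt\kappa$ and $P$ is non-expansive, (i) follows.

Put $s=z-x$ and $r=r(x)$. By (7),

$$\|r+s\|\le\tfrac12(1+\sqrt\kappa)(1-q)\tau(z)=\tau(z).$$

Convexity and $s^\top(x-\bar x)\ge0$ give $f(x)-f(\bar x)\le(r+s)^\top(x-\bar x)\le\tau(z)^2$. If $\|\boldsymbol x_i\|<g_i$, then $\boldsymbol s_i=0$. Otherwise $\boldsymbol s_i=\|\boldsymbol s_i\|\boldsymbol x_i/g_i$, and

$$\boldsymbol\nu_i=\boldsymbol r_i+\boldsymbol s_i+(\|\boldsymbol r_i\|-\|\boldsymbol s_i\|)\boldsymbol x_i/g_i.$$

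In both cases $\|\boldsymbol\nu_i\|\le2\|\boldsymbol r_i+\boldsymbol s_i\|$, which proves (ii).

Finally, $w-r(w)-\bar z=(I-A)(w-\bar x)$ and $\|I-A\|\le\sqrt\kappa$, so (iii) follows from (i). ■

## 3. Properties of the linearized projection

Choose a point $\boldsymbol a_i\in\mathbb R^{n_i}$, called the *anchor*, for each block. The linearization of $P_i$ at the anchor is

$$M_i(\boldsymbol z)=\begin{cases}\boldsymbol z,&\|\boldsymbol a_i\|\le g_i,\\[4pt] g_i\boldsymbol u_i+\dfrac{g_i}{\|\boldsymbol a_i\|}(I-\boldsymbol u_i\boldsymbol u_i^\top)\boldsymbol z,&\|\boldsymbol a_i\|>g_i,\end{cases}\tag{8}$$

where $\boldsymbol u_i=\boldsymbol a_i/\|\boldsymbol a_i\|$ in the second case. The indices of the second case form the active set. We need the error of (8) only at the solution:

$$e_i=\|M_i(\bar{\boldsymbol z}_i)-P_i(\bar{\boldsymbol z}_i)\|.$$

The next estimate is valid however far the anchor is from $\bar{\boldsymbol z}_i$.

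**LEMMA 3.1** *Let $\|\boldsymbol a_i-\bar{\boldsymbol z}_i\|\le t$ and $d=\min\{g_i,t^2/g_i\}$. Then $e_i\le4d+\rho_i$. If moreover $\big|\|\boldsymbol a_i\|-g_i\big|>t$, then $e_i\le4d$.*

*Proof* We omit the index $i$ and put $\alpha=\|\boldsymbol a\|$ and $\zeta=\|\bar{\boldsymbol z}\|$. Then $|\zeta-\alpha|\le t$ and $\rho=(\zeta-g)_++(g-\zeta)_+$.

If $\alpha\le g$, then $e=(\zeta-g)_+\le\rho$, and $e=0$ when $\alpha<g-t$.

Let $\alpha>g$. Write $\bar{\boldsymbol z}=\zeta\boldsymbol v$ with $\|\boldsymbol v\|=1$. As $P(\bar{\boldsymbol z})=\min\{\zeta,g\}\boldsymbol v$, we have

$$e\le E+(g-\zeta)_+,\qquad E:=\|M(\bar{\boldsymbol z})-g\boldsymbol v\|.$$

With $\Pi=I-\boldsymbol u\boldsymbol u^\top$, definition (8) gives

$$M(\bar{\boldsymbol z})-g\boldsymbol v=g(1-\boldsymbol u^\top\boldsymbol v)\boldsymbol u+g\,\frac{\zeta-\alpha}{\alpha}\,\Pi\boldsymbol v.\tag{9}$$

Put $\omega=\|\boldsymbol u-\boldsymbol v\|$. Then $1-\boldsymbol u^\top\boldsymbol v=\omega^2/2$ and $\|\Pi\boldsymbol v\|\le\omega$. Also $\alpha\omega\le\|\alpha\boldsymbol u-\zeta\boldsymbol v\|+|\zeta-\alpha|\le2t$. Therefore

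$$E\le\frac{g\omega^2}{2}+\frac{gt\omega}{\alpha}\le\frac{4gt^2}{\alpha^2}\le\frac{4t^2}{g}.$$

Identity (9) also gives $E\le2g+g|\zeta-\alpha|/\alpha$. The last term is at most $g$ if $\zeta\le\alpha$, and at most $\zeta-g$ otherwise. Together, the two bounds yield $E\le4d+(\zeta-g)_+$, and so $e\le4d+\rho$.

If $\alpha>g+t$, then $\zeta>g$ and $|\zeta-\alpha|\le\alpha$. In this case $e=E\le\min\{3g,4t^2/g\}\le4d$. ■

Assemble the mappings (8) into $M(z)=Jz+h$. The matrix $J$ is symmetric and block diagonal, with $0\preceq J\preceq I$. Replacing $P$ by $M$ in (6) therefore gives an affine contraction $T_M$ with constant $q$. Its fixed point $y$ solves the non-singular system

$$Hy=2Ch+c,\qquad H=I-C(2J-I).\tag{10}$$

**LEMMA 3.2** *For any anchors, the solution of (10) satisfies $\tau(y)\le\kappa\sqrt m\,\max_ie_i$.*

*Proof* We have

$$\|y-\bar z\|\le\|T_M(y)-T_M(\bar z)\|+\|T_M(\bar z)-T(\bar z)\|\le q\|y-\bar z\|+2q\sqrt m\max_ie_i.$$

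Since $2q/(1-q)=\sqrt\kappa-1$, the claim follows from Lemma 2.1(i). ■

*Remark 1* Identity (7) remains valid with $M$ and $T_M$ in place of $P$ and $T$. It shows that $y=x-r(x)$, where $x=M(y)$ minimizes

$$f(x)+\frac12\sum_{i\text{ active}}\Big(\frac{\|\boldsymbol a_i\|}{g_i}-1\Big)\|\boldsymbol x_i\|^2$$

subject to $\boldsymbol u_i^\top\boldsymbol x_i=g_i$ for the active indices. The minimization step of [1] freezes the active blocks, whereas (10) lets them move tangentially. If all anchors are taken from the current iterate, (10) is a semismooth Newton step.

## 4. Algorithm and convergence

Lemma 3.1 separates two sources of error. The term $\rho_i$ can be dropped once the margin is known to exceed the current error. The algorithm keeps the indices for which this is not yet known in a set $\mathcal U$ of *undecided* indices. The term $d$ comes from curvature and is computable. The algorithm stores it as a *level* $d_i$ and renews the anchor when the error approaches this level. We put

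$$K=5\kappa\sqrt m.$$

**ALGORITHM 4.1** *Given $\hat x\in\mathbb R^n$, set $z^0=\hat x-r(\hat x)$, $\mathcal U=\mathcal N$ and $d_i=\infty$ for all $i$. For $k=0,1,\dots$, put $x^k=P(z^k)$ and $t_k=\tau(z^k)$. Stop if $t_k=0$. Otherwise perform the following steps.*

*Identification: For each $i\in\mathcal U$ with $\big|\|\boldsymbol z_i^k\|-g_i\big|>2t_k$, remove $i$ from $\mathcal U$ and set $\boldsymbol a_i=\boldsymbol z_i^k$.*

*Renewal: For each $i\in\mathcal N$ with $t_k\le K^2d_i$, set $\boldsymbol a_i=\boldsymbol z_i^k$ and $d_i=\min\{g_i,t_k^2/g_i\}$.*

*Minimization: Compute the solution $y^k$ of (10). If $\tau(y^k)\le t_k/K$, set $z^{k+1}=y^k$.*

*Reduction: If $\tau(y^k)>t_k/K$, find any $z^{k+1}$ with $\tau(z^{k+1})\le t_k/K$.*

All anchors and levels are set in iteration $0$. The reduction step is always possible because $\tau(T(z))\le q\tau(z)$. If the algorithm stops, then $x^k=\bar x$, and we continue the sequences by $\bar x$ and $0$. Whichever of the last two steps defines $z^{k+1}$, we have

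$$t_{k+1}\le\min\{t_k/K,\ \tau(y^k)\}.\tag{11}$$

Let $\mathcal U_k$ and $d_i^k$ be the values of $\mathcal U$ and $d_i$ at the minimization step of iteration $k$. Let $D_k$ be the largest of the numbers $d_i^k$, $i\in\mathcal N$, and $\rho_i$, $i\in\mathcal U_k$.

**LEMMA 4.1** *If $t_k>0$, then $\rho_i\le3t_k$ for $i\in\mathcal U_k$, and $\tau(y^k)\le KD_k$.*

*Proof* By Lemma 2.1(i), the numbers $\big|\|\boldsymbol z_i^j\|-g_i\big|$ and $\rho_i$ differ by at most $t_j$, for every $j$. This proves the first assertion.

Fix $i$, and let $l\le k$ be the last iteration in which $\boldsymbol a_i$ was set. Then $\|\boldsymbol a_i-\bar{\boldsymbol z}_i\|\le t_l$. The level $d_i^k$ was set no later than in iteration $l$, so $d_i^k\ge\min\{g_i,t_l^2/g_i\}$. Lemma 3.1 gives $e_i\le4d_i^k+\rho_i$.

Suppose that $i\notin\mathcal U_k$. Then $i$ left $\mathcal U$ in some iteration $j\le l$, and $\rho_i>t_j$. If $l=j$, then $\big|\|\boldsymbol a_i\|-g_i\big|>2t_l$. If $l>j$, then (11) and $K\ge5$ give

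$$\big|\|\boldsymbol a_i\|-g_i\big|\ge\rho_i-t_l>t_j-t_l\ge4t_l.$$

In both cases, the second part of Lemma 3.1 gives $e_i\le4d_i^k$.

Thus $e_i\le5D_k$ for all $i$, and Lemma 3.2 completes the proof. ■

Blocks with the same radius $g$ always have the same level, so they are renewed in the same iterations. We call these iterations the *renewals for $g$*. For $t_k>0$, put

$$\Lambda_k=\log_K(t_0/t_k).$$

By (11), $\Lambda_k\ge k$.

**LEMMA 4.2** *Let $k\ge1$ and $t_k>0$. For each radius $g$, at most $6+\log_2\Lambda_k$ of the iterations $1,\dots,k$ are renewals for $g$.*

*Proof* Let $j_1<\dots<j_s$ be these renewals. As $\Lambda_k\ge1$, we may assume $s>6$. Put $w_l=K^2t_{j_l}/g$.

After iteration $0$ the level is at most $g$, so $w_1\le K^4$. By (11), $w_6\le1/K$. The level tested in iteration $j_{l+1}$ is at most $t_{j_l}^2/g$, so $w_{l+1}\le w_l^2$. Consequently,

$$\frac{t_k}{t_0}\le\frac{t_{j_6}}{t_0}\cdot\frac{w_s}{w_6}\le\frac1K\,w_6^{\,2^{s-6}-1}\le K^{-2^{s-6}}.$$

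Hence $\Lambda_k\ge2^{s-6}$. ■

We can now prove the main result.

**THEOREM 4.3** *Let (4) hold, and let $p\le m$ be the number of distinct radii. For every $b$, every $\hat x$ and every realization of the reduction step, Algorithm 4.1 has the following properties.*

*(i) For all $k\ge1$,*

$$\|x^k-\bar x\|\le t_k\le\kappa\,K^{-\max\{k,\;2^{(k-3m)/p-6}\}}\,\|\hat x-\bar x\|,\tag{12}$$

*and (2) holds. Moreover, $f(x^k)-f(\bar x)\le t_k^2$ and $\|\nu(x^k)\|\le2t_k$.*

*(ii) The reduction step is performed at most $8m$ times during the whole run.*

*Proof* (i) We may assume $t_k>0$. By (11) and Lemma 4.1,

$$0<t_{j+1}\le KD_j,\qquad j=0,\dots,k-1.$$

We divide these indices $j$ into two classes.

In the first class, $D_j=d_i^j$ for some $i$. Then $t_{j+1}\le K^2d_i^j$, so iteration $j+1$ is a renewal for $g_i$. By Lemma 4.2, this class has at most $p(6+\log_2\Lambda_k)$ elements.

For every other $j$, we have $D_j=\rho_i>0$ for some $i\in\mathcal U_j$. Then

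$$t_j\ge\rho_i/3\qquad\text{and}\qquad t_{j+1}\le K\rho_i.\tag{13}$$

The second inequality and (11) imply $t_{j+3}\le\rho_i/K<\rho_i/3$. For a fixed $i$, condition (13) can therefore hold for at most three indices $j$. The second class has at most $3m$ elements.

Adding the two counts gives

$$k\le3m+p\,(6+\log_2\Lambda_k).\tag{14}$$

Thus $\Lambda_k\ge2^{(k-3m)/p-6}$. We also know that $\Lambda_k\ge k$, and Lemma 2.1(iii) gives $t_0\le\kappa\|\hat x-\bar x\|$. This proves the bound on $t_k$ in (12). Replacing $p$ by $m$ in (14) and using $K\ge5$ gives the bound in (2). The estimates in terms of $t_k$ are Lemma 2.1(i) and (ii).

(ii) Call an iteration $k$ with $t_k>0$ *critical* if $t_k$ belongs to one of the intervals

$$[g_i/K^2,\ K^2g_i],\qquad[\rho_i/3,\ K^2\rho_i],\qquad i\in\mathcal N.$$

By (11), an interval of the first type contains at most five of the numbers $t_k$. An interval of the second type contains at most three positive ones, because $3K^2<K^3$. There are thus at most $8m$ critical iterations.

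Suppose that $t_k>0$ and iteration $k$ is not critical. We claim that $K^2D_k<t_k$. If block $i$ was not renewed in this iteration, then $K^2d_i^k<t_k$ by the renewal test. If it was renewed, then $d_i^k=\min\{g_i,t_k^2/g_i\}$, and either $t_k>K^2g_i$ or $t_k<g_i/K^2$. Each alternative gives $K^2d_i^k<t_k$. Finally, for $i\in\mathcal U_k$ we have $t_k\ge\rho_i/3$, and hence $t_k>K^2\rho_i$. This proves the claim.

Lemma 4.1 now gives $\tau(y^k)<t_k/K$, so no reduction is performed. ■

If all radii are equal, the second exponent in (12) is $2^{k-3m-6}$. The bound is then quadratically convergent after a delay of $3m+6$ iterations, however small the margins are.

## 5. Implementation

We first bound the cost of one reduction. Once $C$ and $c$ have been formed, an evaluation of $T$ or $\tau$ takes $O(n^2)$ operations. All constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

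We shall use the basic step of the ellipsoid method [20, Chapter 3]. Given an ellipsoid $\mathcal E\subset\mathbb R^n$ and a half-space whose boundary passes through its centre, $O(n^2)$ operations produce an ellipsoid that contains their intersection and has volume at most $e^{-1/(2n+2)}\operatorname{vol}\mathcal E$.

**LEMMA 5.1** *The reduction step can be performed in $O(n^2\min\{\sqrt\kappa,n^2\}\ln K)$ operations.*

*Proof* If $\sqrt\kappa\le n^2$, apply $T$ repeatedly, starting from $z^k$. Since $q\le e^{-2/\sqrt\kappa}$, at most $\lceil\frac12\sqrt\kappa\ln K\rceil$ applications are needed.

Otherwise, start the ellipsoid method from the ball with centre $z^k$ and radius $2t_k$. If the current centre $w$ satisfies $\tau(w)\le t_k/K$, return it. If not, cut with the half-space

$$\{v:(w-T(w))^\top(v-w)\le0\}.$$

Let $\mathcal B$ be the ball with centre $\bar z$ and radius $t_k/(K\kappa)$. It lies in the initial ball. Whenever a cut is made, Lemma 2.1(i) gives $\|w-\bar z\|>t_k/(K\sqrt\kappa)$. Every $v\in\mathcal B$ then satisfies $\|v-\bar z\|\le\|w-\bar z\|/\sqrt\kappa$, and the contraction property yields

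$$(w-T(w))^\top(v-w)\le(1+q)\|w-\bar z\|\,\|v-\bar z\|-(1-q)\|w-\bar z\|^2\le0.$$

So all the ellipsoids contain $\mathcal B$. Comparing volumes shows that there are at most $2n(n+1)\ln(2K\kappa)=O(n^2\ln K)$ cuts. ■

**THEOREM 5.2** *Let $0<\varepsilon\le1/10$. Algorithm 4.1 can be implemented so that it returns $x\in\Omega$ with $\|x-\bar x\|\le\varepsilon\|\hat x-\bar x\|$ after*

$$O\Big(n^3\ln\ln\frac1\varepsilon+n^2\min\{\sqrt\kappa,n^2\}\,\min\Big\{m\ln K,\ \ln\frac K\varepsilon\Big\}\Big)\tag{15}$$

*operations. In particular, (3) holds. For fixed $\kappa$, the count is $O(n^3\ln\ln(1/\varepsilon))$, with a constant depending only on $\kappa$.*

*Proof* If $t_0=0$, return $x^0=\bar x$. Otherwise stop at the first index $k_*$ with $\kappa t_{k_*}/t_0\le\varepsilon$. By Lemma 2.1, $x^{k_*}$ has the required accuracy. For $k<k_*$,

$$k\le\Lambda_k<\log_K(\kappa/\varepsilon)\le1+\log_K(1/\varepsilon).\tag{16}$$

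Put $\ell=\ln\ln(1/\varepsilon)$. By (14) and (16), $k_*=O(m\ell)$. Each anchor is set in iteration $0$, at most once more by identification, and $O(\ell)$ further times by renewal, according to Lemma 4.2.

Forming $C$, $c$ and the first inverse $H^{-1}$ takes $O(n^3)$ operations. Afterwards we change the anchors one at a time. Let $E_i$ consist of the $n_i$ columns of $I$ that belong to block $i$. Changing the $i$th block of $J$ by $\Delta$ replaces $H$ by $H'=H+VE_i^\top$, where $V=-2CE_i\Delta$. Both $H$ and $H'$ are non-singular, so the Sherman–Morrison–Woodbury formula applies:

$$(H')^{-1}=H^{-1}-H^{-1}V\,(I+E_i^\top H^{-1}V)^{-1}E_i^\top H^{-1}.$$

This takes $O(n_in^2)$ operations. As $\sum_in_i=n$, all updates together take $O(n^3\ell)$ operations. Apart from reductions, the remaining work is $O(n^2)$ per iteration, hence $O(mn^2\ell)$ in total.

By Theorem 4.3(ii) and (16), there are at most $\min\{8m,\,2+\log_K(1/\varepsilon)\}$ reductions. Lemma 5.1 now gives (15), and (3) follows because $\ln K=O(\ln(2m\kappa))$.

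Finally, let $\kappa$ be fixed. If $\ln(1/\varepsilon)\le m$, then $\ln(K/\varepsilon)=O(m)$. Otherwise $m\ln K=O(m\ell)$. In both cases (15) is $O(n^3\ell)$. ■

For discs, the reduction can also be carried out by the unmodified algorithm of [1], in its version with exact minimization on faces [1, Algorithm 4.1]. We recall what is needed. That algorithm has parameters $\eta,\delta\in(0,1)$. It keeps its iterates feasible, never increases $f$, and either stops at $\bar x$ or performs infinitely many deactivation steps. A deactivation step $x\mapsto x^+$ is taken only when all indices in $\mathcal D=\{i:\boldsymbol\nu_i\ne0\}$ satisfy $\|\boldsymbol x_i\|=g_i$. By [1, (9)–(11)], it obeys

$$f(x)-f(x^+)\ge(1-\eta)\sum_{i\in\mathcal D}\min\Big\{\frac{\eta\|\boldsymbol\nu_i\|^2}{2\|A\|},\ \delta\,\boldsymbol x_i^\top\boldsymbol\nu_i\Big\}.\tag{17}$$

**THEOREM 5.3** *Let $n_i=2$ for all $i$, and put $\theta=(1-\eta)\min\{\eta/\kappa,\delta\}$. Every deactivation step of [1, Algorithm 4.1] satisfies*

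$$f(x^+)-f(\bar x)\le(1-\theta)\big(f(x)-f(\bar x)\big).$$

*That algorithm can perform all reductions of the present method with at most $8m\lceil5\theta^{-1}\ln K\rceil$ deactivation steps in total, whatever accuracy is required.*

*Proof* Let $r=r(x)$. By (4), $f(x)-f(\bar x)\le\sum_i\sigma_i$, where

$$\sigma_i=\boldsymbol r_i^\top(\boldsymbol x_i-\bar{\boldsymbol x}_i)-\frac{1}{2\sqrt\kappa}\|\boldsymbol x_i-\bar{\boldsymbol x}_i\|^2.$$

If $\|\boldsymbol x_i\|=g_i$, then $\boldsymbol x_i^\top(\boldsymbol x_i-\bar{\boldsymbol x}_i)\ge0$. Replacing $\boldsymbol r_i$ by $\boldsymbol\nu_i$ therefore does not decrease any $\sigma_i$, and so $\sigma_i\le\frac12\sqrt\kappa\|\boldsymbol\nu_i\|^2$. In particular, $\sigma_i\le0$ outside $\mathcal D$. For $i\in\mathcal D$, we also have $\sigma_i\le\boldsymbol r_i^\top\boldsymbol x_i+g_i\|\boldsymbol r_i\|=\boldsymbol x_i^\top\boldsymbol\nu_i$. Hence

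$$f(x)-f(\bar x)\le\sum_{i\in\mathcal D}\min\Big\{\frac{\sqrt\kappa}{2}\|\boldsymbol\nu_i\|^2,\ \boldsymbol x_i^\top\boldsymbol\nu_i\Big\}.$$

Both entries of each minimum are non-negative, and $\|A\|\le\sqrt\kappa$. Comparison with (17) proves the first assertion.

To perform a reduction, start the algorithm of [1] at $x^k$, where $f(x^k)-f(\bar x)\le t_k^2$. If it stops at $\bar x$, take $z^{k+1}=\bar x-r(\bar x)$. Otherwise let $x$ be its iterate after $\lceil5\theta^{-1}\ln K\rceil$ deactivation steps. Lemma 2.1(iii) and strong convexity give

$$\tau(x-r(x))^2\le\kappa^2\|x-\bar x\|^2\le2\kappa^{5/2}\big(f(x)-f(\bar x)\big)\le K^3K^{-5}t_k^2.$$

Thus $z^{k+1}=x-r(x)$ is admissible. Theorem 4.3(ii) bounds the number of reductions. ■

*Remark 2* If no spectral bounds are given, one may take $L=\|A\|_F$ and $\mu=1/\|A^{-1}\|_F$. This costs $O(n^3)$ operations and makes $\kappa$ at most $n$ times the condition number of $A$.

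*Remark 3* The contact problem [1, (19)–(20)] also has constraints $x_j\ge0$. As $0$ is feasible, its solution satisfies $\|\bar x\|\le2\|b\|/\mu$ in the original scaling. Each such constraint may therefore be replaced by $|x_j-g|\le g$ with $g>\|b\|/\mu$. After a translation this is a ball with $n_i=1$, so Theorems 4.3 and 5.2 cover that problem too.

## 6. Examples

The first example shows why a local theorem on Newton's method does not give (12). The second shows that doubly exponential convergence cannot be surpassed in general.

*Example 6.1* Let $\Omega$ be the unit disc, $A=\operatorname{diag}(3,1/3)$ and $b=(3-3\rho,0)^\top$ with $0<\rho<1$. Then $\bar x=\bar z=(1-\rho,0)^\top$. Take the anchor $z=(1+\rho,0)^\top$. By Remark 1, the solution of (10) is $y=(1-3\rho,0)^\top$, so

$$\|y-\bar z\|=\|z-\bar z\|=2\rho.$$

Thus, with $A$ and $\Omega$ fixed, a Newton step can fail to reduce an arbitrarily small error. Theorem 4.3(ii) limits the number of such failures.

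*Example 6.2* Let $\Omega$ be the unit disc and

$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad b=\begin{pmatrix}2\\-1\end{pmatrix}.$$

The point $A^{-1}b=(5/3,-4/3)^\top$ is infeasible. Hence $\bar x$ lies on the unit circle and $r(\bar x)$ is parallel to $\bar x$, which gives

$$\bar x_2^2-\bar x_1^2-2\bar x_2-\bar x_1=0.$$

Since $f((-1,0)^\top)=3>f(0)$, we have $\bar x\ne(-1,0)^\top$. We can therefore write $\bar x_1=(1-u^2)/(1+u^2)$ and $\bar x_2=2u/(1+u^2)$. Substitution yields

$$2u^3-3u^2+2u+1=0.$$

None of $\pm1,\pm\frac12$ is a root, so $u$ has degree three over $\mathbb Q$. The number $\bar x_1\in\mathbb Q(u)$ is irrational, because otherwise $u^2$ would be rational. Hence $\bar x_1$ also has degree three.

Lower bounds of order $\ln\ln(1/\varepsilon)$ for root finding by rational operations are due to Renegar [21]. To allow square roots, we use Liouville's classical argument. The absolute logarithmic height $\mathrm h$ of algebraic numbers satisfies [22, section 1.5]

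$$\mathrm h(\alpha\pm\beta)\le\mathrm h(\alpha)+\mathrm h(\beta)+\ln2,\qquad\mathrm h(\alpha\beta^{\pm1})\le\mathrm h(\alpha)+\mathrm h(\beta),\qquad\mathrm h(\sqrt\alpha)=\tfrac12\mathrm h(\alpha).$$

Moreover, $|\alpha|\ge e^{-d\,\mathrm h(\alpha)}$ for every non-zero $\alpha$ of degree $d$.

**THEOREM 6.1** *Let $\bar x$ be the solution in Example 6.2, and let $S\subset\mathbb Q$ be finite and non-empty. There is $c_S>0$ such that every real number $\xi$ obtained from $S$ by at most $N$ operations satisfies*

$$|\xi-\bar x_1|\ge\exp(-c_S4^N).$$

*Proof* The computed numbers lie in a field of degree $2^j$ over $\mathbb Q$, with $j\le N$. Therefore $\xi-\bar x_1$ is non-zero and has degree at most $3\cdot2^N$.

Let $B_j$ be $\ln2$ plus the largest height of a number available after $j$ operations. The height inequalities give $B_{j+1}\le2B_j$. Hence $\mathrm h(\xi-\bar x_1)\le2^NB_0+\mathrm h(\bar x_1)$, and the claim follows with $c_S=3(B_0+\mathrm h(\bar x_1))$. ■

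Consider any method that starts from a fixed rational point, uses finitely many rational constants, and uses the tolerance only in comparisons. The implementation in Theorem 5.2, with rational $\hat x$, $\mu$ and $L$, is of this kind. By Theorem 6.1, such a method cannot solve Example 6.2 exactly, and it needs at least $\frac12\log_2\ln(1/\varepsilon)-c'$ operations for accuracy $\varepsilon$, with $c'$ independent of $\varepsilon$. Within this class, the dependence of (3) on $\varepsilon$ has the optimal order.

## 7. Conclusions and comments

For strictly convex quadratic functions on products of balls, the convergence theorem of [1] can be strengthened to a global doubly exponential estimate that depends only on $m$ and $\kappa$. The algorithm that achieves this calls a linearly convergent safeguard at most $8m$ times, and for discs the safeguard may be the algorithm of [1] itself. For bounded $\kappa$, the implementation of Theorem 5.2 costs as much as $O(\ln\ln(1/\varepsilon))$ dense Cholesky factorizations.

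The lower bound concerns only the dependence on $\varepsilon$. We do not claim that the dependence on $m$, $n$ or $\kappa$ is optimal. Rounding errors, inexact solution of (10) and practical performance on large contact problems have not been studied here.
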